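# Two separation algorithms for the cut polytope, one wider and one faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Sørensen gave an $\mathcal O(n^5)$ separation algorithm for a class of valid inequalities for the cut polytope that contains the odd bicycle wheel and $(2p+1,2)$-circulant inequalities. We improve their theorem in two directions. Our first algorithm is randomised and runs in $n^{5+o(1)}$ expected time. It separates over a strictly stronger class, which contains *every* valid inequality whose support graph has pathwidth at most four. Our second algorithm is deterministic and separates over a class containing that of Letchford and Sørensen in $\mathcal O(n^{4.997})$ time. This second bound uses fast min-plus multiplication, and we do not obtain it for the pathwidth-four class.

*Keywords:* Max-cut problem; Zero–one quadratic programming; Polyhedral combinatorics; Separation

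## 1. Introduction

Cutting-plane methods for the max-cut problem and for zero–one quadratic programming rest on the *cut polytope* [1] and the affinely equivalent *Boolean quadric polytope* [2]. Many families of facets are known [3], but few of them can be separated efficiently.

We say that an algorithm *covers* a family of valid inequalities if it returns a violated valid inequality whenever its input violates a member of the family. The inequality returned may come from a larger class. Letchford and Sørensen [4] covered a family of $\{0,\frac12\}$-cuts, which we call *LS-cuts*, in $\mathcal O(n^5)$ time. This family contains all switchings of the odd bicycle wheel inequalities [1] and of the $(2p+1,2)$-circulant inequalities [5]. The specialised algorithms for the wheels [6] and the circulants [7] have the same running time.

We prove three results.

- All LS-cuts, together with all valid inequalities whose support graph has pathwidth at most four, can be covered by a Las Vegas algorithm in $n^{5+o(1)}$ expected time (Theorem 4). There is no restriction on the coefficients or on the number of nodes involved.
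- For all large $n$, some facet of pathwidth at most four is not implied by the LS-cuts and the triangle inequalities (Theorem 3).
- The LS-cuts can be covered deterministically in $\mathcal O(n^{4.997})$ time (Theorem 5).

The first result comes from a linear system in which each inequality has at most two unknowns, with coefficients of equal magnitude. The third comes from a reweighting, after which all the shortest-path problems solved in [4] are built from the same $2n$ matrices. We also draw on three tools from the literature:

1. The gluing of local probability distributions along a tree decomposition (see [8]).
2. The reduction of two-variable systems of this kind to negative cycle detection (see [9]), for which almost-linear algorithms now exist [10–12].
3. The recent subcubic algorithms for the min-plus product [13,14].

Section 2 reviews earlier work. Section 3 introduces the linear system and studies its strength. Sections 4 and 5 present the two algorithms, and Section 6 concludes.

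Throughout, $n\ge5$, and $V_n$ and $E_n$ are the node and edge sets of the complete graph on $\{1,\dots,n\}$. We write $[\,\cdot\,]$ for the 0–1 indicator of a statement. Running times count arithmetic operations and comparisons.

## 2. Literature review

We recall the polytopes in Section 2.1, support graphs in Section 2.2, separation routines in Section 2.3, and two algorithmic tools in Section 2.4.

### 2.1. The polytopes

A sign vector $s\in\{\pm1\}^{V_n}$ defines a cut, with incidence vector $z_{ij}=(1-s_is_j)/2$. The convex hull of these vectors is the full-dimensional polytope $\mathrm{CUT}_n$.

A function $\varphi(s)$ is *even* if $\varphi(-s)=\varphi(s)$, and *odd* if $\varphi(-s)=-\varphi(s)$. The multilinear expansion of an even function has only terms of even degree. Through $s_is_j=1-2z_{ij}$, we identify even functions of degree at most two with affine functions of $z$.

A *literal* is a signed node $\pm i$, with $s_{-i}=-s_i$. For literals $a,b,c$, not necessarily distinct, put
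$$T(a,b,c)=[s_a=s_b=s_c]=\tfrac14(1+s_as_b+s_as_c+s_bs_c).$$
The *triangle inequalities* $T(a,b,c)\ge0$ define the metric polytope $\mathrm{MET}_n$. We need the following description of its projections.

**Proposition 1** (Barahona [15]). *A vector $z\in[0,1]^E$, where $E\subseteq E_n$, extends to a point of $\mathrm{MET}_n$ if and only if $\sum_{e\in F}(1-z_e)+\sum_{e\in C\setminus F}z_e\ge1$ for every cycle $C\subseteq E$ and every $F\subseteq C$ of odd size.*

Given a literal $r$, called the *root*, write
$$x_a=T(r,a,a),\qquad y_{ab}=T(r,a,b).$$
For $r=-(n+1)$ and positive literals, this is the *covariance map* from $\mathrm{CUT}_{n+1}$ onto the Boolean quadric polytope $\mathrm{BQP}_n$ (see [3]). Negating literals corresponds to *switching*.

### 2.2. Valid inequalities and their supports

The *support graph* of an inequality consists of the edges with non-zero coefficient. Switching does not change it. A graph has *pathwidth* at most $k$ if there is a sequence of node sets, or *bags*, of size at most $k+1$, such that each edge lies in a bag and the bags containing any given node are consecutive.

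The following supports have pathwidth at most four:

- a bicycle wheel with hubs $h,h'$ and rim $v_1,v_2,\dots$, by the bags $\{h,h',v_1,v_j,v_{j+1}\}$;
- the square of a cycle, which supports the circulant inequalities, by the bags $\{v_1,v_2,v_j,v_{j+1},v_{j+2}\}$;
- any graph that becomes a path when three nodes are deleted, such as the support of a *parachute* inequality [3].

### 2.3. Known separation routines

Gerards [6] separated the odd bicycle wheel inequalities with $\mathcal O(n^2)$ shortest odd cycle computations. Letchford [16] covered the wheels and circulants by solving $\mathcal O(n^2)$ large linear programs.

Letchford and Sørensen [4] used the $\{0,\frac12\}$-cuts of Caprara and Fischetti [17] instead. For a fixed root, their 'system III' states that the following slacks are non-negative, where $a,b,c,d$ are literals of distinct non-root nodes:
$$y_{ab},\qquad x_a-y_{ab},\tag{1}$$
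$$1-x_a,\qquad 1-x_a-x_b+2y_{ab},\tag{2}$$
$$2x_c+y_{ab}-y_{ac}-2y_{bc},\tag{3}$$
$$2x_a-y_{ab}-y_{ac}-2y_{ad}+2y_{bd}+2y_{cd}.\tag{4}$$
All of these are non-negative on $\mathrm{MET}_n$. Treat the $x_a$ and $y_{ab}=y_{ba}$ as independent symbols, and take a set of slacks whose sum has even coefficients and an odd constant term. An *LS-cut* states that such a sum is at least 1. The algorithm in [4] takes $\mathcal O(n^4)$ time for one root and $\mathcal O(n^5)$ time for all roots.

Later, Kaparis and Letchford [7] found a simpler algorithm for the circulants with the same running time. Kaparis, Letchford and Mourtos [18] generalised the circulant inequalities and separated the generalisation in polynomial time.

The five-node level of the Sherali–Adams hierarchy [19] implies every valid inequality of treewidth at most four [8]. Inequalities of pathwidth four can therefore already be covered in polynomial time, by a linear program with $\Theta(n^4)$ variables and $\Theta(n^5)$ constraints. Our contribution is to replace that program with one negative cycle computation.

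### 2.4. Negative cycles and min-plus products

The next result continues the line of work begun in [10].

**Proposition 2.** *In a digraph with $N$ nodes and $M\ge N$ arcs, a Las Vegas algorithm finds a negative cycle, or certifies that there is none, in expected time*

(i) *$M^{1+o(1)}$, for real lengths* (Hair, Li, Li and Zhang [12]);

(ii) *$\mathcal O((M+N\log\log N)\log^2N\log(NK))$, for integer lengths of magnitude at most $K$* (Bringmann, Cassis and Fischer [11]).

The theorem in [12] is stated for shortest paths, and a cycle is recovered in the standard way. Order the arcs. By binary search, using time-limited runs whose output is checked, find the longest prefix that has a feasible potential. The next arc and a shortest path in that prefix form a negative cycle. If this final check fails, repeat.

The *min-plus product* of matrices $A$ and $B$ has entries $\min_k(A_{ik}+B_{kj})$. Alman and Vassilevska Williams [13] gave the first truly subcubic algorithm for it. We use a rounded form of a later bound.

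**Proposition 3** (Barouch Essayag and Zabokritskiy [14, Theorem 1.1]). *The min-plus product of two real $q\times q$ matrices can be computed deterministically in $\mathcal O(q^{2.994})$ time, using only additions, subtractions and comparisons on real numbers.*

For ordinary matrix products, the bound $\mathcal O(q^{2.38})$ of [20] will suffice.

## 3. A linear system with two unknowns per inequality

Section 3.1 defines the system. Sections 3.2 and 3.3 show that it implies the inequalities of pathwidth four and the LS-cuts. Section 3.4 shows that it is strictly stronger than the LS-cuts.

### 3.1. The system

Introduce a variable $m_Q$ for each set $Q$ of four nodes. For an even function $\varphi$ of degree at most four, let $\langle\varphi\rangle$ be its expansion with $s_is_j$ replaced by $1-2z_{ij}$ and $\prod_{i\in Q}s_i$ replaced by $m_Q$. Our system is
$$\big\langle[s_Q=\pm\sigma]\big\rangle\ge0,\tag{5}$$
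$$\big\langle[s_u=F(s_A)=-s_v]\big\rangle\ge0.\tag{6}$$
In (5), $Q$ is any set of four nodes, $s_Q$ is the restriction of $s$ to $Q$, and $\sigma\in\{\pm1\}^Q$. In (6), $A$ is any set of three nodes, $F:\{\pm1\}^A\to\{\pm1\}$ is any of the sixteen odd functions, and $u,v$ are literals of two different nodes outside $A$.

Inequality (5) contains just one $m$-variable. For (6), we have
$$[s_u=F=-s_v]=\tfrac14(1-s_us_v+Fs_u-Fs_v).\tag{7}$$
The expansion of $F$ consists of linear terms and one cubic term, whose coefficient lies in $\{0,\pm\frac12,\pm1\}$. So (6) contains either no $m$-variable, or two with coefficients of equal magnitude. The choices $F=\pm s_i$ give the triangle inequalities.

Let $\mathcal R_n$ be the set of points $z$ for which (5)–(6) has a solution $m$. Then $\mathrm{CUT}_n\subseteq\mathcal R_n\subseteq\mathrm{MET}_n$.

### 3.2. Inequalities of pathwidth four

Fix a solution $(z^*,m^*)$. By a *distribution on* a node set, we mean a probability distribution on its sign vectors that is invariant under negation.

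For $|Q|=4$, the eight left-hand sides in (5) are non-negative and sum to 1. They define a distribution $P_Q$, under which each even function $\varphi$ of $s_Q$ has expectation $\langle\varphi\rangle$. For $|Q|\le3$, define $P_Q$ as a marginal of such a distribution. This marginal depends only on $z^*$.

The next lemma is the reason for including (6).

**Lemma 1.** *Let $|B|\le5$, and let $Q,Q'\subseteq B$ have at most four nodes each. There is a distribution on $B$ with marginals $P_Q$ and $P_{Q'}$ such that $\Pr(s_i\ne s_j)=z^*_{ij}$ for all distinct $i,j\in B$.*

**Proof.** Enlarge the sets so that $|B|=5$ and $|Q|=|Q'|=4$. If $Q=Q'$, replace $Q'$ by another four-element subset of $B$. We can then write $Q=A\cup\{u\}$ and $Q'=A\cup\{v\}$. The only pair of $B$ that lies in neither set is $\{u,v\}$.

Represent each cut by the sign vector in which the first node of $A$ is positive. Then $s_A$ takes one of four values $\pi$, and the probability $p_\pi$ of each is the same under $P_Q$ and $P_{Q'}$. Put
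$$\alpha_\pi=P_Q(s_A=\pi,\ s_u=1),\qquad \beta_\pi=P_{Q'}(s_A=\pi,\ s_v=1).$$
By choosing how to couple $s_u$ and $s_v$ given $s_A=\pi$, we can give the event $\{s_A=\pi,\ s_u\ne s_v\}$ any probability between $|\alpha_\pi-\beta_\pi|$ and $p_\pi-|\alpha_\pi+\beta_\pi-p_\pi|$. The four couplings can be chosen separately. It therefore suffices to prove that
$$\sum_\pi|\alpha_\pi-\beta_\pi|\ \le\ z^*_{uv}\ \le\ 1-\sum_\pi|\alpha_\pi+\beta_\pi-p_\pi|.\tag{8}$$

We have $\langle Fs_u\rangle=\sum_\pi F(\pi)(2\alpha_\pi-p_\pi)$, and similarly for $v$. By (7), inequality (6) reads
$$z^*_{uv}\ge\sum_\pi F(\pi)(\beta_\pi-\alpha_\pi).$$
The four signs $F(\pi)$ are arbitrary, so the left half of (8) follows. Replacing the literal $v$ by $-v$ replaces $z^*_{uv}$ by $1-z^*_{uv}$ and $\beta_\pi$ by $p_\pi-\beta_\pi$. This gives the right half. □

**Theorem 1.** *Every valid inequality for $\mathrm{CUT}_n$ whose support graph has pathwidth at most four is valid for $\mathcal R_n$.*

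**Proof.** Let the inequality be $\gamma^Tz\le\gamma_0$. Let $B_1,\dots,B_k$ be bags of size at most five that cover $V_n$, with consecutive bags distinct. The sets $Q_j=B_j\cap B_{j+1}$ have at most four nodes. Put $Q_0=Q_k=\emptyset$, and apply Lemma 1 to $B_j$, $Q_{j-1}$ and $Q_j$ for each $j$.

Draw the signs on $B_1$ from its distribution. For $j=2,\dots,k$, draw the remaining signs on $B_j$ conditionally on those of $Q_{j-1}$. These are exactly the nodes of $B_j$ that already have a sign, and their marginal is $P_{Q_{j-1}}$ in both bags. By induction, every bag receives its prescribed distribution.

The resulting random cut $z$ satisfies $\mathbb E\,z_e=z^*_e$ on every edge of the support. Hence $\gamma^Tz^*=\mathbb E\,\gamma^Tz\le\gamma_0$. □

### 3.3. The LS-cuts

We now express the LS-cuts through walks in a graph $H_r$, a variant of the expanded graph in [4]. This description is used again in Section 5.

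For a root $r$, the graph has a node $(a,b,e)$ for all literals $a,b$ and each $e\in\{0,1\}$. The node carries the function $y_{ab}$ if $e=0$, and $1-y_{ab}$ if $e=1$. Note that $y_{aa}=x_a$ and $y_{a,-a}=0$. For all literals $a,b,c$ and each $e$, there are the following labelled edges:

- (E1) an edge between $(a,b,e)$ and $(a,c,e)$, with label $T(a,b,-c)+T(r,-b,c)$;
- (E2) edges between $(a,b,e)$ and $(b,a,e)$, and between $(a,-a,e)$ and $(b,-b,e)$, with label $0$;
- (E3) an edge between $(a,a,0)$ and $(b,b,1)$, with label $[s_a=s_b]$.

Each edge gives two opposite arcs. If an arc has label $h$, and its tail and head carry the functions $f$ and $f'$, we define its *length* to be $h+f-f'$. This is a reweighting in the manner of Johnson [21]. Put
$$D_a(u,v)=2T(a,u,-v).$$

**Lemma 2.** *The two arcs of type* (E1) *from $(a,u,e)$ to $(a,v,e)$ have lengths $D_a(u,v)$ and $D_r(u,v)$ if $e=0$, and $D_{-a}(u,v)$ and $D_{-r}(u,v)$ if $e=1$. Arcs of type* (E2) *have length $0$. The two arcs of an edge* (E3) *have lengths $2T(r,a,b)$ and $2T(-r,a,b)$.*

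**Proof.** Expanding both sides shows that
$$y_{ac}-y_{ab}=T(r,-b,c)-T(a,b,-c).$$
So, for $e=0$, edge (E1) has length $2T(a,b,-c)=D_a(b,c)$ forwards and $2T(r,-b,c)=D_r(c,b)$ backwards. For $e=1$ the two values are exchanged. Since $T$ is unchanged when all its arguments are negated, they can then be written as $D_{-r}(b,c)$ forwards and $D_{-a}(c,b)$ backwards.

The ends of an edge (E2) carry the same function. For (E3), the lengths are $[s_a=s_b]\pm(x_a+x_b-1)=2T(\pm r,a,b)$. □

At every cut, then, each length is a non-negative even integer. Thus each edge satisfies
$$h\ge|f-f'|\qquad\text{and}\qquad h\equiv f-f'\pmod 2.\tag{9}$$
Consider a walk from $(t,t,0)$ to $(t,t,1)$, where $t$ is a literal, with labels $h_1,\dots,h_k$. Its ends carry $x_t$ and $1-x_t$, so its labels have an odd sum at every cut. The *walk inequality*
$$h_1+\dots+h_k\ge1\tag{10}$$
is therefore valid for $\mathrm{CUT}_n$. It states, equivalently, that the length of the walk is at least $2x_t$.

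**Lemma 3.** *If a point of $\mathrm{MET}_n$ violates an LS-cut, then it violates a walk inequality.*

**Proof.** Following [4,17], view each slack (1)–(4) as an edge joining the symbols that have odd coefficients in it. A dummy symbol is used when there is only one. Call the edges (2) odd.

The slacks in an LS-cut form a graph with even degrees and an odd number of odd edges. This graph contains a cycle with an odd number of odd edges. The cycle passes through some symbol $x_t$, and its slacks sum to less than 1 at the given point.

Represent $y_{ab}$ by the pairs $(a,b)$ and $(b,a)$, $x_a$ by $(a,a)$, and the dummy by the pairs $(a,-a)$. The edges (E2) join different representatives at no cost. Starting from either value of $e$, each slack is the total label of a corresponding walk in $H_r$:

- Slack (3) is the label of (E1).
- The slacks (1) are the labels of (E1) for the triples $(a,-a,b)$ and $(a,b,a)$.
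- Slack (4) is the sum of the labels of (E1) for $(a,-d,b)$ and $(a,-d,c)$.
- The second slack in (2) is the label of (E3).
- The first slack in (2) is the label of (E3) with $b=-r$. The pair $(-r,-r)$ is then joined to the dummy $(-r,r)$ by (E1) for the triple $(-r,r,-r)$, which has label $0$.

The value of $e$ changes precisely on the odd edges. So the cycle lifts to a walk from $(t,t,0)$ to $(t,t,1)$ with the same total label. □

**Proposition 4.** *Every walk inequality, and hence every LS-cut, is valid for $\mathcal R_n$.*

**Proof.** Let $f_0,\dots,f_k$ be the functions along the walk, and put $\varphi_j=|f_j-x_t|$. Then $\varphi_0=0$, $\varphi_k=1$, and each $\varphi_j$ is an even function of at most four nodes.

Together, $\varphi_{j-1}$, $\varphi_j$ and $h_j$ involve only $r$, $t$ and at most three other nodes. By (9), we have $\varphi_j-\varphi_{j-1}\le h_j$ at every cut. Taking expectations under the distribution from Lemma 1 gives
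$$\langle\varphi_j\rangle-\langle\varphi_{j-1}\rangle\le h_j(z^*).$$
Summing over $j$ yields (10). □

### 3.4. Facets that the LS-cuts miss

Let $n=p+3$ with $p\ge4$, and name the nodes $a,b,c,1,\dots,p$. Each cut has exactly one sign vector with $s_as_bs_c=1$. We say that the cut has *type* $i$ if this vector has $(s_a,s_b,s_c)=\pi_i$, where
$$\pi_0=(1,1,1),\quad \pi_1=(-1,-1,1),\quad \pi_2=(-1,1,-1),\quad \pi_3=(1,-1,-1).$$
The odd function
$$G_i=\tfrac12\big(\pi_i\cdot(s_a,s_b,s_c)-s_as_bs_c\big)$$
equals $1$ at $\pi_i$ and $-1$ at the other three vectors.

Given a word $w_1\dots w_{p-1}$ over $\{0,1,2,3\}$, define
$$\begin{aligned}
g_0&=[(s_a,s_b,s_c,s_1)=\pm(\pi_{w_1},1)],\\
g_j&=[s_j=G_{w_j}=-s_{j+1}]\qquad(1\le j<p),\\
g_p&=[(s_a,s_b,s_c,s_p)=\pm(\pi_{w_{p-1}},-1)].
\end{aligned}$$
With $\mu_j=s_as_bs_cs_j$, their parts of degree four are
$$\mu_1/8,\qquad(\mu_{j+1}-\mu_j)/8,\qquad-\mu_p/8.\tag{11}$$
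These cancel in $g=g_0+\dots+g_p$. So $g\ge0$ is a valid linear inequality in $z$. The bags $\{a,b,c,j,j+1\}$ show that its support has pathwidth at most four.

**Theorem 2.** *Suppose that consecutive letters of the word are distinct, and that some letter of the word differs from both $w_1$ and $w_{p-1}$. Then $g\ge0$ defines a facet of $\mathrm{CUT}_{p+3}$.*

**Proof.** Use the sign vectors with $s_as_bs_c=1$, and put $\xi_j=(1+s_j)/2$. A cut of type $i$ is tight if and only if:

- $\xi_j\le\xi_{j+1}$ whenever $w_j=i$, and $\xi_j\ge\xi_{j+1}$ whenever $w_j\ne i$;
- $\xi_1=0$ if $i=w_1$, and $\xi_p=1$ if $i=w_{p-1}$.

The first condition defines a partial order on $\{1,\dots,p\}$. The second can only fix a minimal element to 0 or a maximal element to 1. So the tight cuts of type $i$ correspond to the upward-closed subsets of the unfixed elements.

Let $\psi$ be an affine function of $z$ that vanishes on all tight cuts. We must show that $\psi$ is a multiple of $g$.

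First take $j,l\in\{1,\dots,p\}$ with $l\ge j+2$. The subword $w_j\dots w_{l-1}$ contains at least two different letters. For any letter $i$ in it, $j$ and $l$ are therefore incomparable in the order of type $i$. We can choose $i$ so that neither is fixed. Indeed, at most one letter is excluded unless $(j,l)=(1,p)$, and that case is dealt with by the hypothesis.

Let $S$ be the set of unfixed elements lying strictly above $j$ or $l$. The sets $S$, $S\cup\{j\}$, $S\cup\{l\}$ and $S\cup\{j,l\}$ are all upward closed. The second difference of $\psi$ over these four tight cuts shows that $s_js_l$ has coefficient zero in $\psi$.

Next choose $\lambda_1,\dots,\lambda_{p-1}$ so that $\psi'=\psi-\sum_{j=1}^{p-1}\lambda_jg_j$ has no term $s_js_{j+1}$. By (7), on the cuts of any one type, $\psi'$ is affine in $\xi$. It also vanishes on the tight cuts. The upward-closed sets affinely span the space of the unfixed coordinates, as one sees by adding elements one at a time from the top. On each type, $\psi'$ is thus a combination of $\xi_1$ (if it is fixed) and $1-\xi_p$ (if it is fixed). In other words, $\psi'=\lambda_0g_0+\lambda_pg_p$ for some $\lambda_0,\lambda_p$.

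Finally, $\psi=\sum_{j=0}^p\lambda_jg_j$ has no terms of degree four. By (11), this forces $\lambda_{j-1}=\lambda_j$ for all $j$. □

**Theorem 3.** *For all sufficiently large $n$, there is a facet-defining inequality for $\mathrm{CUT}_n$, of pathwidth at most four, that is not implied by the triangle inequalities and the LS-cuts for all roots.*

**Proof.** Take $w_j=j\bmod4$, so that Theorem 2 applies. By (7),
$$g=\frac14\sum_{j=1}^{p-1}(1-s_js_{j+1})+\frac14\sum_{j=2}^{p-1}(G_{w_j}-G_{w_{j-1}})s_j+g',$$
where $g'$ is quadratic, involves only $a,b,c,1,p$, and has bounded coefficients. For $j\equiv1,2,3,0\pmod 4$, the difference $G_{w_j}-G_{w_{j-1}}$ equals, respectively,
$$-s_a-s_b,\qquad s_b-s_c,\qquad s_a-s_b,\qquad s_b+s_c.$$
The two sums are thus supported on a path together with some spokes. Each inner node $j$ has a spoke to $b$, and a spoke to $a$ or to $c$ according as $j$ is odd or even.

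We define $z^\circ$ on this graph by specifying $1-2z^\circ_e$. It is $\frac13$ on path edges, $\pm\frac13$ on spokes to $b$, and $\pm\frac23$ on spokes to $a$ and $c$. The signs are chosen to make every spoke term negative.

Give each edge the weight $\min(z^\circ_e,1-z^\circ_e)$. This is $\frac16$ on spokes to $a$ and $c$, and $\frac13$ elsewhere. Every cycle has weight at least 1:

- A cycle avoiding $a$ and $c$ has at least three edges of weight $\frac13$.
- A cycle through exactly one of them has two edges of weight $\frac16$ and at least two of weight $\frac13$, since path nodes of equal parity are not adjacent.
- A cycle through both has four edges of weight $\frac16$ and at least two of weight $\frac13$, since $a$ and $c$ have no common neighbour.

By Proposition 1, $z^\circ$ extends to a point of $\mathrm{MET}_n$. At that point,
$$g(z^\circ)=\frac{p-1}{6}-\frac{p-2}{4}+\mathcal O(1),$$
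which is less than $-1$ for large $p$.

Suppose that $g\ge0$ were implied by the finitely many triangle inequalities and LS-cuts. Since it defines a facet of a full-dimensional polytope, it would be a positive multiple of one of them. As $g(z^\circ)<0$, this would be an LS-cut, say $h\ge1$, with $h-1=\lambda g$ and $\lambda>0$.

Consider a cut of a type other than $w_1$ and $w_{p-1}$, with $\xi=(0,1,\dots,1)$. It has $g=1$, so $\lambda$ is a positive integer. But then $h(z^\circ)=1+\lambda g(z^\circ)<0$. This is impossible, because $h$ is a sum of slacks that are non-negative on $\mathrm{MET}_n$. □

## 4. The first algorithm

Once $z^*$ is given, the only unknowns in (5)–(6) are the $m$-variables. We apply the standard doubling construction for such systems (see [9]).

**Theorem 4.** *A Las Vegas algorithm solves the separation problem for $\mathcal R_n$ in $n^{5+o(1)}$ expected time. In particular, it covers all LS-cuts and all valid inequalities for $\mathrm{CUT}_n$ whose support graph has pathwidth at most four. If $z^*$ is given with a common denominator $K$, expected time $\mathcal O(n^5\log^2n\log(nK))$ is also attainable.*

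**Proof.** First check the inequalities that contain no $m$-variable, namely the triangle inequalities. Each remaining inequality can be scaled to the form
$$\sigma m_Q+\sigma'm_{Q'}\le c(z),\qquad\sigma,\sigma'\in\{\pm1\},\tag{12}$$
where $c$ is affine and has $\mathcal O(1)$ terms with bounded integer coefficients. For (5), we take $(\sigma,Q)=(\sigma',Q')$.

Build a digraph with a node $(\sigma,Q)$ for each expression $\sigma m_Q$. For each inequality (12), add the two arcs
$$(-\sigma',Q')\to(\sigma,Q),\qquad(-\sigma,Q)\to(\sigma',Q'),$$
both of length $c(z^*)$. Each arc states that the expression at its head, minus the one at its tail, is at most $c(z)$.

If there is a negative cycle, sum its inequalities. The $m$-variables cancel, leaving an inequality $\sum c(z)\ge0$ that is valid for $\mathcal R_n$ and violated by $z^*$.

Otherwise there is a potential $\theta$ that increases along each arc by at most the length of that arc. Set $m_Q=\frac12\big(\theta(1,Q)-\theta(-1,Q)\big)$. Averaging the conditions for the two arcs of (12) shows that $m$ satisfies (12). Hence $z^*\in\mathcal R_n$.

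The digraph has $\mathcal O(n^4)$ nodes and $\mathcal O(n^5)$ arcs, so Proposition 2 gives the running times. The covering claim follows from Theorem 1 and Proposition 4. □

The single-root theorem of [4] extends in the same way.

**Corollary 1.** *A Las Vegas algorithm running in $n^{4+o(1)}$ expected time covers all LS-cuts for $\mathrm{BQP}_n$ with root $-(n+1)$, together with all valid inequalities for $\mathrm{BQP}_n$ whose $y$-terms form a graph of pathwidth at most three.*

**Proof.** Pass to $\mathrm{CUT}_{n+1}$. Keep (5) only when $n+1\in Q$, and (6) only when $n+1\in A$. This leaves $\mathcal O(n^3)$ unknowns and $\mathcal O(n^4)$ inequalities, among them all triangle inequalities.

Lemma 1 still holds when $Q$ and $Q'$ contain $n+1$, since the replacement for $Q'$ in its proof can be chosen to contain that node. Proposition 4 needs only such sets. The same is true of Theorem 1, once $n+1$ is added to every bag. Now proceed as in Theorem 4. □

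## 5. Reducing the running time for the LS-cuts

For the odd bicycle wheels alone, one can go below $n^5$ by inserting Proposition 3 into Gerards' algorithm. This does not work for the LS-cuts, because the graphs $H_r$ have $\Theta(n^2)$ nodes. We use Dijkstra's algorithm instead, and share its expensive steps among all roots and sources.

Section 5.1 deals with the arcs given by a single matrix, and Section 5.2 combines the runs. Our use of sorted rows goes back to Spira [22], and the maintenance of closest pairs through nearest-neighbour queries to Eppstein [23]. Relaxations are also postponed and batched into min-plus products in [24].

### 5.1. Handling one matrix

Let $D$ be a real $q\times q$ matrix, let $\kappa\le\sqrt q$ be a positive integer, and put $L=\lceil q/\kappa\rceil$. In advance, we sort each row, cut it into $\kappa$ consecutive *segments* of at most $L$ entries, and record the segment of every entry.

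Let $U$ be a set of rows, initially empty, and let $W$ be a set of columns, initially full. An *update* either inserts a row $u$ into $U$ with a key $d_u$, or deletes a column from $W$. After each update we want
$$\min\{d_u+D(u,v):u\in U,\ v\in W\}\tag{13}$$
and a column attaining it. A *refresh* supplies the following data for the current sets:

- for each column $v$, the value $\varepsilon(v)=\min_{u\in U}(d_u+D(u,v))$;
- for each segment of each row of $D$, the number of its columns that lie in $W$.

**Lemma 4.** *Suppose that a refresh is supplied at the start and after every $L$ updates. Then (13) can be maintained in $\mathcal O(L)$ time per update, plus $\mathcal O(q\log q)$ time per refresh.*

**Proof.** Let $W_0$ be the column set at the last refresh, and sort it by $\varepsilon$. The minimum over the rows present at that refresh is found by skipping at most $L$ deleted columns of this list. It remains to handle the set $U'$ of rows inserted since then.

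We keep a set $C\subseteq W_0$ of *marked* columns, which is emptied at each refresh and contains every column deleted since. The columns in $W_0\setminus C$ are *free*. We maintain two invariants.

1. For each $v\in C\cap W$, the value $\varepsilon'(v)=\min_{u\in U'}(d_u+D(u,v))$ is stored.
2. While free columns remain, each $u\in U'$ has a *partner* $v\in C\cap W$ with $D(u,v)\le D(u,v')$ for all free $v'$. Different rows have different partners.

The minimum over $U'\times W$ is then the smallest stored value $\varepsilon'(v)$.

To *serve* a row $u$, we find a free column $v$ minimising $D(u,v)$, if there is one. We mark $v$, make it the partner of $u$, and compute $\varepsilon'(v)$ by scanning $U'$.

When a row is inserted, we update the stored values and serve that row. When a free column is deleted, we mark it. When a partner is deleted, we serve its row. These rules preserve the invariants, because the set of free columns only shrinks. Each update serves at most one row and marks at most one column, so $|U'|,|C|\le L$.

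To find the best free column for $u$, take the $\kappa$ counts for row $u$ from the refresh and subtract the contributions of the marked columns. Then scan the first segment whose count is positive. This takes $\mathcal O(\kappa+L)=\mathcal O(L)$ time, as do the other steps. □

### 5.2. Sharing the refreshes

**Theorem 5.** *Suppose that min-plus products of real $q\times q$ matrices can be computed deterministically in $\mathcal O(q^{3-\eta})$ time, for a fixed $\eta\in(0,0.4]$. Then the triangle and walk inequalities can be separated deterministically in $\mathcal O(n^{5-\eta/2})$ time.*

*In particular, all LS-cuts, and hence all switched odd bicycle wheel and $(2p+1,2)$-circulant inequalities, can be covered deterministically in $\mathcal O(n^{4.997})$ time.*

**Proof.** Check the triangle inequalities by enumeration, and assume that they hold. By Lemma 2, all arc lengths at $z^*$ lie in $[0,2]$.

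Put $q=2n$ and $\kappa=\lceil q^{\eta/2}\rceil$. For each of the $q^2$ pairs of literals $(r,t)$, we compute the distance from $(t,t,0)$ to $(t,t,1)$ in $H_r$. A walk inequality is violated if and only if one of these distances is less than the corresponding value $2x_t(z^*)$. In that case, one ordinary run of Dijkstra's algorithm recovers the walk in $\mathcal O(q^3\log q)$ time.

The $q$ matrices $D_a$ do not depend on $r$ or $t$. We sort their rows once, in $\mathcal O(q^3\log q)$ time.

Consider first a single pair $(r,t)$. By Lemma 2, the arcs of type (E1) form $4q$ *blocks*, two for each pair $(a,e)$. A block has an arc from $(a,u,e)$ to $(a,v,e)$ for all $u,v$, and its lengths are the entries of one of the sorted matrices. There are only $\mathcal O(q^2)$ other arcs.

Run Dijkstra's algorithm with the structure of Lemma 4 in each block. Here $U$ holds the settled nodes of the block, with their distances as keys, and $W$ holds its unsettled nodes. A heap stores the minimum (13) of each block, together with the usual tentative distances from the other arcs. The smallest heap entry identifies the next node to settle.

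Each block undergoes at most $2q$ updates and needs $\mathcal O(\kappa)$ refreshes. So the run needs $\mathcal O(q\kappa)$ refreshes, and its other work takes time
$$\mathcal O\big(q^2(L+\log q)+q^2\kappa\log q\big)=\mathcal O(q^3/\kappa).$$

Now carry out all $q^2$ runs together, in rounds. In a round, every unfinished run advances until it ends or requests a refresh. There are $\mathcal O(q\kappa)$ rounds. In each round, group the requests by matrix, and split each group into as few batches of at most $q$ requests as possible. Since there are at most $q^2$ requests and $q$ matrices, there are at most $2q$ batches.

A batch for the matrix $D$ is answered in two steps.

1. Form a matrix with one row of keys per request, using a sufficiently large number for indices outside $U$. Its min-plus product with $D$ gives all values $\varepsilon(v)$.
2. Form the matrix whose rows are the incidence vectors of the sets $W$. For $k=1,\dots,\kappa$, multiply it by the 0–1 matrix whose $(v,u)$ entry records whether column $v$ lies in segment $k$ of row $u$. These ordinary products give all the counts.

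A batch therefore costs $\mathcal O(q^{3-\eta}+\kappa q^{2.38})$. There are $\mathcal O(q^2\kappa)$ batches in all, so the total time is
$$\mathcal O\big(q^5/\kappa+\kappa q^{5-\eta}+\kappa^2q^{4.38}\big).$$
This is $\mathcal O(q^{5-\eta/2})$, since $\eta\le0.4$.

For the last statement, take $\eta=0.006$ from Proposition 3 and apply Lemma 3. The switched wheels and circulants are LS-cuts by [4, Propositions 5 and 6]. □

## 6. Conclusion

The $\mathcal O(n^5)$ theorem of Letchford and Sørensen can be improved in either its scope or its running time. With randomisation and an extra factor of $n^{o(1)}$, one can cover every valid inequality of pathwidth at most four, including facets that the LS-cuts do not imply. For the LS-cuts themselves, the exponent can be brought below five. Faster min-plus algorithms will lower it further, within the range of Theorem 5.

We have not carried out computational experiments. The second algorithm is at present of theoretical interest only, since the known subcubic min-plus algorithms have very large constants.

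Two questions remain open. The first is whether $\mathcal R_n$ itself can be separated in $\mathcal O(n^{5-\delta})$ time for some $\delta>0$. Our batching needs many independent runs with non-negative lengths, whereas Theorem 4 has a single run with lengths of both signs. The second is whether Theorem 4 extends to treewidth four. There a bag may meet its neighbours in three or more different four-node sets, and Lemma 1 no longer suffices.

## References

[1] F. Barahona, A.R. Mahjoub, On the cut polytope, Math. Program. 36 (1986) 157–173.

[2] M.W. Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, Math. Program. 45 (1989) 139–172.

[3] M.M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

[4] A.N. Letchford, M.M. Sørensen, A new separation algorithm for the Boolean quadric and cut polytopes, Discrete Optim. 14 (2014) 61–71.

[5] S. Poljak, D. Turzik, Max-cut in circulant graphs, Discrete Math. 108 (1992) 379–392.

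[6] A.M.H. Gerards, Testing the odd bicycle wheel inequalities for the bipartite subgraph polytope, Math. Oper. Res. 10 (1985) 359–360.

[7] K. Kaparis, A.N. Letchford, A note on the 2-circulant inequalities for the max-cut problem, Oper. Res. Lett. 46 (2018) 443–447.

[8] M.J. Wainwright, M.I. Jordan, Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations, Technical Report 671, Department of Statistics, UC Berkeley, 2004.

[9] A. Miné, The octagon abstract domain, Higher-Order Symb. Comput. 19 (2006) 31–100.

[10] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, in: Proc. FOCS, 2022.

[11] K. Bringmann, A. Cassis, N. Fischer, Negative-weight single-source shortest paths in near-linear time: now faster!, in: Proc. FOCS, 2023.

[12] I.M. Hair, G.Z. Li, J. Li, J. Zhang, Bellman-Ford in almost-linear time, arXiv:2607.19346, 2026.

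[13] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[14] I. Barouch Essayag, A.L. Zabokritskiy, Faster deterministic all-pairs shortest paths with real edge weights, arXiv:2611.17215, 2026.

[15] F. Barahona, On cuts and matchings in planar graphs, Math. Program. 60 (1993) 53–68.

[16] A.N. Letchford, On disjunctive cuts for combinatorial optimization, J. Comb. Optim. 5 (2001) 299–315.

[17] A. Caprara, M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, Math. Program. 74 (1996) 221–235.

[18] K. Kaparis, A.N. Letchford, I. Mourtos, Generalised 2-circulant inequalities for the max-cut problem, Oper. Res. Lett. 50 (2022) 122–128.

[19] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

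[20] D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990) 251–280.

[21] D.B. Johnson, Efficient algorithms for shortest paths in sparse networks, J. ACM 24 (1977) 1–13.

[22] P.M. Spira, A new algorithm for finding all shortest paths in a graph of positive arcs in average time $O(n^2\log^2n)$, SIAM J. Comput. 2 (1973) 28–32.

[23] D. Eppstein, Dynamic Euclidean minimum spanning trees and extrema of binary functions, Discrete Comput. Geom. 13 (1995) 111–122.

[24] Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications, preprint, arXiv:2612.46974.
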